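# Limited Commitment with General Type Spaces: Revelation and Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the revelation principle of Doval and Skreta (2022) for short-term mechanisms from countable to Polish type spaces, keeping the designer as a player in an ordinary extensive-form game. There is one agent, and payoffs are bounded, Borel and continuous at infinity. Every equilibrium outcome of every mechanism-selection game is replicated, in a possibly different game, by mechanisms in which all types report truthfully and the output is almost surely the designer's posterior. In compact, continuous environments a single game delivers all these outcomes. In that game the two parties must name the same canonical mechanism for it to run. The outcomes form a nonempty, compact, convex set with a recursive description. Finally, when mechanisms are posted, showing outputs only to the designer creates no new outcome with two periods. With three periods it can raise his best equilibrium payoff by an arbitrarily large factor.

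**Keywords:** mechanism design, limited commitment, revelation principle, equilibrium existence

**JEL classification:** C73, D82, D86

## 1 Introduction

A revelation principle lets the analyst replace a search over games and equilibria by a search over mechanisms that satisfy a list of constraints. For a principal who commits only to the current period's mechanism, the most general such result is Theorem 1 of Doval and Skreta (2022), henceforth DS. It shows that inputs can be taken to be truthful type reports and outputs to be the principal's posterior beliefs.

That theorem leaves three questions. The first concerns a continuum of types. DS assume countably many types and inputs, because the set of all mechanisms otherwise has no usable measurable structure (Aumann, 1961). For a continuum, their Theorem 2 removes the principal as a player and studies a recursively defined set of outcomes. They observe that a game-theoretic version might need a separate canonical game for each equilibrium.

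The second question is whether the sets that these theorems equate contain anything. With infinitely many types, the principal in DS can offer a mechanism to which the agent has no best response. Read literally, both theorems then equate empty sets in standard environments, including the two-period sale of a durable good (Proposition 1).

The third question, which DS pose as open, is what changes when only the principal sees the mechanism's output.

This paper has one theorem for each question. Theorem 1 is a revelation principle for games with Polish type spaces and standard Borel message spaces. It requires bounded Borel payoffs that are continuous at infinity, as they are with a finite horizon or discounting. The replicating assessment is an exact perfect Bayesian equilibrium, in which truthtelling is optimal for every type. The game in which it is played may depend on the outcome.

Theorem 2 assumes that types and allocations are compact and that payoffs and feasibility constraints are continuous. It constructs one game, independent of the prior and of the equilibrium, whose canonical equilibria deliver every equilibrium outcome of every game. Besides mechanisms with finitely many inputs, this game has a *sealed offer*, which runs a canonical mechanism when both parties name it. The outcome set is nonempty and compact, so an optimal equilibrium exists. With finitely many types, it follows that the canonical game of DS itself has an equilibrium.

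Theorem 3 shows that, for posted mechanisms, public outputs are in general without loss exactly when there are at most two periods.

**Related Literature:** Bester and Strausz (2001, 2007) began the general study of revelation under limited commitment. From DS we take the canonical mechanisms, the irrelevance of past inputs, and the splitting of a mechanism into a belief, an allocation and a public lottery. The 2020 version of DS also raises the possibility of indexing mechanisms by a standard Borel space. Doval and Skreta (2024) use self-generation to construct an optimal equilibrium in a durable-good model with two types.

Our recursion follows Abreu, Pearce and Stacchetti (1990) and Athey and Bagwell (2008). As in Hart (1985), it carries a belief and a payoff for each type. The existence argument uses distributional strategies (Milgrom and Weber, 1985), standard experiments (Blackwell, 1951), and convexified continuation payoffs (Simon and Zame, 1990; Harris, Reny and Robson, 1995). Kadan, Reny and Swinkels (2017) obtain optimal mechanisms on general spaces by compactness under full commitment. The idea of letting the principal send a message in his own mechanism comes from Myerson (1983).

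Sugaya and Wolitzky (2021) study revelation with a long-lived mediator. Lomys and Yamashita (2022) and Brzustowski, Georgiadis-Harris and Szentes (2023) show that a mediator or contract that stores information can help a principal who lacks commitment. In Theorem 3 no device outlives the period.

**Organization:** Section 2 gives the model. Sections 3, 4 and 5 present the three theorems, and Section 6 concludes. Proofs are in Appendices A–D.

## 2 Model

**Primitives:** A principal (he) and an agent (she) meet in periods $t=1,2,\dots$. She knows her type $\theta\in\Theta$, drawn from a prior $\mu_1$. Each period ends with an allocation in $A$. Both spaces are Polish, and $|\Theta|\ge2$. After an allocation history $a\in A^{t-1}$, the feasible allocations form the set $\mathcal A_t(a)$. The correspondence $\mathcal A_t$ has a Borel graph and always contains an outside option $a^*$.

The payoffs $W$ of the principal and $U$ of the agent are bounded Borel functions on $A^\infty\times\Theta$. They are *continuous at infinity*: changing the allocations from period $t$ onward changes either payoff by at most $\epsilon_t$, where $\epsilon_t\to0$. Let $\underline U(a,\theta)$ and $\overline U(a,\theta)$ be the infimum and supremum of $U(\cdot,\theta)$ over all paths that begin with $a$.

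A finite horizon $T$ is the case in which allocations after $T$ equal $a^*$ and do not enter payoffs. The extra periods can be ignored, since any behavior in them is optimal.

The environment is *continuous* if $\Theta$ and $A$ are compact, $U$ and $W$ are continuous, and each $\mathcal A_t$ is compact-valued and continuous. Spaces of measures carry the weak topology, and we write $\mu(g)=\int g\,d\mu$.

**Mechanisms:** A mechanism assigns to each input a lottery over outputs and allocations. A *finite-input mechanism* is a tuple
$$\varphi=(\varphi_1,\dots,\varphi_k)\in\Delta(\Delta(\Theta)\times A)^k .$$
Here $k=|\Theta|$ if $\Theta$ is finite, and $k$ is any positive integer otherwise. We treat rejection as option $0$, with $\varphi_0$ the point mass at the result $(\emptyset,a^*)$. The *constant mechanism* $b$ returns a fixed output and the allocation $b$ at every input. The *null mechanism* is the constant mechanism $a^*$.

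**Mechanism-selection games:** A game $G$ has standard Borel sets of offers $C$, entries $J$, inputs $M$ and outputs $S$. It has a Borel kernel $\Phi(\cdot\mid c,j,m)$ into $S\times A$, and a Borel rule that says which offers are available at each public history.

Each period opens with a public draw $\omega_t\sim U[0,1]$. The principal then announces an available offer $c$. Simultaneously, he chooses an entry $j$ while the agent chooses an input $m$ and whether to participate. The result $y$ is drawn from $\Phi(\cdot\mid c,j,m)$ if she participates, and is $(\emptyset,a^*)$ otherwise. The entry and the result become public. The input does not.

We impose two requirements. Available offers produce only feasible allocations. Every feasible finite-input mechanism is an available offer, in which the entry is irrelevant and $M$ is split into $k$ classes of synonymous inputs.

A game has *posted offers* if entries never matter. The games of DS have posted offers, countable $M$, and availability that depends only on past allocations. For finite $\Theta$, their canonical game is the one whose offers are exactly the finite-input mechanisms.

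**Equilibrium:** A public history $h$ ends with the current public draw. A private history adds the agent's type and past inputs. An assessment consists of Borel behavioral strategies and Borel beliefs $\hat\mu(h)$ over types and past inputs, equal to $\mu_1$ in period 1. It is a *perfect Bayesian equilibrium* (PBE) if two conditions hold.

1. Each player's continuation strategy is optimal at each of that player's information sets. For the agent, this applies to every type.
2. Fix any $h$, any available offer and any entry. Under the law generated by $\hat\mu(h)$ and the agent's strategy, $\hat\mu(h')$ is a version of the conditional law of her type and inputs given the next public history $h'$.

This is the definition in Appendix A of DS, with Bayes' rule read almost surely. The *outcome* is the induced law on $\Theta\times A^\infty$. We write $\mathcal O(G,\mu_1)$ for the set of PBE outcomes.

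**Example 1.** A seller owns one durable good, and the buyer's value lies in a compact set. An allocation specifies whether the good is transferred and a payment in $[-B,B]$, where $B>0$. The good can be transferred only once, and $a^*$ means no trade and no payment. Payoffs are quasilinear and discounted. This environment is continuous for every finite or infinite horizon.

### 2.1 Canonical mechanisms and assessments

Following DS, a mechanism is *canonical* if its inputs are types, its outputs are beliefs, and it has the form
$$\beta(d\nu\mid\theta)\,\alpha(db\mid\nu).$$
Thus the report affects the allocation $b$ only through the output $\nu\in\Delta(\Theta)$.

**Definition 1.** A PBE is *canonical* if the following hold at every public history.

1. The principal's strategy selects one canonical mechanism. He either posts it or, in the sealed offer of Section 4, both players name it.
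2. Every type participates in that mechanism and reports truthfully.
3. With probability one, his next belief about the type equals the output.
4. After any offer, the agent's behavior does not depend on her past inputs.

DS treat types of probability zero differently. They let such types stay out, and require item 3 at every output. We have these types participate, and allow them to generate outputs to which the principal assigns probability zero.

### 2.2 Discussion

Indexing offers by a standard Borel set avoids Aumann's obstruction. It excludes no individual mechanism, since any Borel mechanism is an offer in some game. We do not require that all mechanisms be available in the same game, for the following reason.

**Proposition 1.** *Suppose that a feasible history $a$ and some $b\in\mathcal A_t(a)$ satisfy $\underline U((a,b),\theta)>\overline U((a,a^*),\theta)$ for all $\theta$. Then a game in which every feasible mechanism with countably many inputs can be posted has no PBE. In particular, if $\Theta$ is infinite, then under the definitions in DS the sets in their Theorem 1 (countable $\Theta$) and the period-1 sets in their Theorem 2 (uncountable $\Theta$) are empty.*

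With a finite horizon, the hypothesis only asks for a last-period allocation that all types prefer to $a^*$. In Example 1 a subsidy will do. One cannot count on compactness of the input set alone to restore existence, since continuous signaling games can lack equilibria (see Manelli, 1996).

## 3 Revelation principle

**Theorem 1.** *Let $\Theta$ and $A$ be Polish, and let payoffs be bounded, Borel and continuous at infinity. Every PBE outcome of every mechanism-selection game is the outcome of a canonical PBE of a game with posted offers. At each history of the latter game, the available offers are the feasible finite-input mechanisms and one canonical mechanism. If $\Theta$ is finite, this game can be taken to be the canonical game of DS.*

For finite $\Theta$ and such payoffs, this recovers Theorem 1 of DS, up to the convention on types of probability zero. We outline the two ideas in the proof.

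**States:** A period-$t$ *state* $q$ carries three objects. The first is a feasible allocation history $a_q\in A^{t-1}$. The second is a law $\eta_q$ on $\Theta\times A^\infty$ under which the path begins with $a_q$. The third is a Borel function $v_q$ that gives each type's payoff. Write $\mu_q$ for the marginal of $\eta_q$ on $\Theta$, and put $w_q=\int W\,d\eta_q$. We require
$$\underline U(a_q,\cdot)\le v_q\le\overline U(a_q,\cdot),\qquad \mu_q(v_q)=\int U\,d\eta_q. \tag{1}$$
For a lottery $\lambda$ over states, let $v[\lambda]=\int v_q\,\lambda(dq)$ and $\eta[\lambda]=\int\eta_q\,\lambda(dq)$. A state *follows* $a$ if its allocation history has the form $(a,b)$.

**Definition 2.** Let $\varphi$ be a finite-input mechanism that is feasible at $a$. A *continuation equilibrium* of $\varphi$ at $(a,\mu)$, with states in $Q$, is a pair of kernels $r(m\mid\theta)$ and $\zeta(dq'\mid y)$ with three properties.

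1. If the result $y$ has feasible allocation $b$, then $\zeta(\cdot\mid y)$ is concentrated on states in $Q$ with history $(a,b)$.
2. Every type $\theta$ uses only options that maximize $u_m(\theta)=\int v[\zeta(\cdot\mid y)](\theta)\,\varphi_m(dy)$ over $m=0,\dots,k$.
3. When $\theta\sim\mu$, the conditional law of $\theta$ given $(y,q')$ is $\mu_{q'}$.

Its *payoff* is the expectation of $w_{q'}$.

Every PBE yields a system of states with one-period incentive constraints. Every such system can in turn be run as a PBE.

**Beliefs as outputs, for every type:** The splitting argument of DS redraws the continuation conditional on the posterior. With a continuum of types this reproduces the lottery of almost every type. The remaining types may receive altered lotteries, which they may not want or which others may want to imitate. We find a set of beliefs that has probability zero and is large enough to encode all continuations. The exceptional types receive their original lotteries through outputs in this set, so every incentive constraint is preserved exactly.

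## 4 One canonical game

Assume now that the environment is continuous. Appendix C defines for each period a compact metric space of *codes* and a Borel family of canonical mechanisms indexed by them. This family is built from the primitives, without reference to the prior or to any equilibrium.

In the game $G^*$, the principal either posts a finite-input mechanism or makes the *sealed offer*. In the sealed offer, his entry is a code. The agent's input consists of a code, a type report and a bit. If the two codes agree and are admissible at the current allocation history, the coded mechanism is run on her report. Otherwise the allocation is $a^*$ and the output is her bit.

The principal can therefore impose any finite-input mechanism on his own. He can use a general canonical mechanism only when the agent expects it. Let $\mathcal O^C(\mu_1)$ be the set of canonical PBE outcomes of $G^*$.

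**Theorem 2.** *In a continuous environment, for every prior $\mu_1$,*
$$\bigcup_G\mathcal O(G,\mu_1)=\mathcal O(G^*,\mu_1)=\mathcal O^C(\mu_1)=\overline{\operatorname{co}}\,\{\eta_z: z\in E_1,\ \mu_z=\mu_1\},$$
*where $E_1$ is defined by recursion (2) below. This set is nonempty, compact and convex, and it has a closed graph as a function of $\mu_1$.*

Combined with Theorem 1, this shows that each of these outcomes also arises in some game with posted offers. For finite $\Theta$, the set is exactly the PBE outcome set of the canonical game of DS.

### 4.1 The revelation principle at work

Let $D(\theta,\theta')$ be the maximum of $|U(\cdot,\theta)-U(\cdot,\theta')|$ over all paths. Let $Z_t$ be the set of all period-$t$ states $z=(a,\eta,v)$ such that $|v(\theta)-v(\theta')|\le D(\theta,\theta')$ for all $\theta,\theta'$. With the uniform norm on $v$, the Arzelà–Ascoli theorem makes $Z_t$ a compact metric space.

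Call a subset of $Z_t$ *full* if it is compact and contains a state for every pair of a feasible history and a belief. The set $Z_t$ is full, since one can continue any history with $a^*$ forever.

For a full set $E\subseteq Z_{t+1}$, let $E(a)$ be its states that follow $a$. Let $\mathcal T_t(E)$ be the set of $z=(a,\eta,v)\in Z_t$ that satisfy five constraints.

- **(BP)** There is $\tau\in\Delta(E(a))$ with $\eta=\eta[\tau]$.
- **(IC)** This $\tau$ satisfies $\int\mu_{z'}(g)\,[v_{z'}(\theta)-v(\theta)]\,\tau(dz')\le0$ for every $\theta$ and every continuous $g\ge0$.
- **(PK)** For each $\theta$ there is $\lambda\in\Delta(E(a))$ with $v[\lambda]\le v$ and $v[\lambda](\theta)=v(\theta)$.
- **(PC)** There is a lottery $\rho$ over states in $E$ with history $(a,a^*)$ such that $v[\rho]\le v$.
- **(SR)** Each finite-input mechanism feasible at $a$ has a continuation equilibrium at $(a,\mu_z)$, with states in $E$, whose payoff is at most $w_z$.

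These express Bayes plausibility, truthtelling, promise keeping, participation, and the principal's sequential rationality. Define
$$E_t^0=Z_t,\qquad E_t^{n+1}=\mathcal T_t(E_{t+1}^n),\qquad E_t=\bigcap_nE_t^n. \tag{2}$$

The form of (IC) is what yields existence. It says that no type gains by drawing her report from the current belief reweighted by $g$. It involves only the distribution $\tau$, so it survives weak limits. The states that satisfy the agent's constraints therefore form a compact set. This set contains the state generated by any continuation equilibrium of any finite-input mechanism. Hence the principal's favorite element, at a given history and belief, satisfies (SR).

In Example 1, Theorem 2 gives a revenue-maximizing equilibrium for every prior and every horizon. Its revenue is $\max\{w_z:z\in E_1,\ \mu_z=\mu_1\}$, and no mechanism-selection game yields more.

## 5 Private output messages

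Consider a game with posted offers whose availability depends only on past allocations. In its *private version*, only the principal sees the outputs, while participation decisions and allocations remain public. A PBE then also specifies the agent's beliefs about past outputs, which obey Bayes' rule where possible.

**Theorem 3.**

*(a) If $T\le2$, every PBE outcome of the private version of such a game is a PBE outcome of the game itself.*

*(b) For every $T\ge3$ and every $p\in(0,1/4]$, there is a continuous environment with two types, two allocations and $W\ge0$ that has the following properties. The principal obtains at most $3p$ in every PBE of every mechanism-selection game with public outputs. He obtains at least $1$ in some PBE of the private version of the canonical game of DS.*

In the example behind (b), the agent is tested in period 1, invests in period 2, and may be hired in period 3. The principal always values her investment. If she learns that she failed the test, she does not invest. If the result is private, she invests in the hope of having passed. The test cannot be postponed, because it is a first-period gift that compensates her for an unfavorable report.

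## 6 Conclusions and Further Directions

Posterior beliefs remain a sufficient language for outputs on Polish type spaces, with the principal as a player. In continuous environments they also supply the compactness needed for existence.

We leave three matters open. We do not treat infinite-horizon payoffs that are discontinuous at infinity, which DS allow. We do not know whether, with infinitely many types, a single game with posted offers can replace $G^*$. Finally, Theorem 3 settles when public outputs can replicate private ones, but not the reverse question.

## A Collected definitions and notation

**Measurability:** We use four facts about standard Borel spaces.

- **(F1)** If a joint law depends on a parameter in a Borel way, its conditional laws have versions that are jointly Borel in the parameter and the conditioning variable (Bertsekas and Shreve, 1978, Proposition 7.27).
- **(F2)** Let a Borel kernel $\lambda_x$ be concentrated on the sections $B_x$ of a Borel set. Then there is a Borel map $f$ with $f(x,\omega)\in B_x$ for all $(x,\omega)$, such that $f(x,\omega)\sim\lambda_x$ for uniform $\omega$. This is Kallenberg (2002, Lemma 3.22), with values outside $B_x$ replaced by the Borel selector of Kechris (1995, Corollary 18.7).
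- **(F3)** A closed subset of a product of compact metric spaces has a Borel selector on its projection. Its nonempty sections form a Borel map into the space of compact sets with the Hausdorff metric (Kechris, 1995, Section 12.C).
- **(F4)** Any two uncountable standard Borel spaces are Borel isomorphic (Kechris, 1995, Theorem 15.6).

**Plans:** A *plan* has a standard Borel space $Q_t$ of period-$t$ states for each $t$, with $a_q$, $\eta_q$ and $v_q(\theta)$ jointly Borel in their arguments. It attaches the following objects to each $q\in Q_t$. All are jointly Borel, and all lotteries are over $Q_{t+1}$.

- **(P1)** A kernel $\kappa_q(dq'\mid\theta)$, concentrated on states that follow $a_q$. With $\tau_q=\int\kappa_q(\cdot\mid\theta)\,\mu_q(d\theta)$, it satisfies
$$\mu_q(d\theta)\,\kappa_q(dq'\mid\theta)=\tau_q(dq')\,\mu_{q'}(d\theta),\qquad\eta_q=\eta[\tau_q].$$
- **(P2)** This kernel satisfies $v[\kappa_q(\cdot\mid\theta')](\theta)\le v_q(\theta)$ for all $\theta,\theta'$, with equality if $\theta'=\theta$.
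- **(P3)** A lottery $\rho_q$ over states with history $(a_q,a^*)$, such that $v[\rho_q]\le v_q$.
- **(P4)** For each finite-input $\varphi$ feasible at $a_q$, a continuation equilibrium $(r_{q,\varphi},\zeta_{q,\varphi})$ at $(a_q,\mu_q)$ with payoff at most $w_q$.

An *outcome of the plan* is a law $\eta[\xi]$, where $\xi$ is a lottery over period-1 states with belief $\mu_1$. The *default lottery* at $(q,b)$ is the one that (P4) prescribes after acceptance of the constant mechanism $b$.

## B Proof of Theorem 1

The theorem follows from Propositions B.1 and B.2.

**Proposition B.1.** *Every PBE outcome is an outcome of a plan.*

*Proof.* Take the public histories as states. Let $\eta_h$ be the outcome generated from $h$ by $\hat\mu(h)$ and the equilibrium strategies.

Past inputs affect neither payoffs nor the principal's behavior. A type can therefore copy, after any list of past inputs, the continuation strategy that she uses after any other list. By sequential rationality, her equilibrium payoff at $h$ is the same for all lists. Call it $v_h(\theta)$. Evaluating it at one fixed list shows that it is jointly Borel, and (1) follows from its definition.

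By (F1), write $\hat\mu(h)=\mu_h\otimes\chi_h$, where $\chi_h(\cdot\mid\theta)$ is a law on past inputs that is defined for every $\theta$. Let $\kappa_h(\cdot\mid\theta)$ be the law of the next public history when the type is $\theta$, past inputs are drawn from $\chi_h(\cdot\mid\theta)$, and both players follow their strategies. Bayes' rule and iterated expectations give (P1).

Type $\theta$ can, for one period, answer each offer as $\theta'$ does on average, and then resume her own strategy. This yields $v[\kappa_h(\cdot\mid\theta')](\theta)$, which cannot exceed $v_h(\theta)$. For $\theta'=\theta$ it is an average of her equilibrium payoffs, and so equals $v_h(\theta)$. This proves (P2).

Let $\rho_h$ be the law of the next history if she rejects whatever is offered. That deviation is unprofitable, which gives (P3).

For (P4), let $r_{h,\varphi}(\cdot\mid\theta)$ be her response to $\varphi$, averaged under $\chi_h(\cdot\mid\theta)$. Let $\zeta_{h,\varphi}(\cdot\mid y)$ be the law of the next history given the offer $\varphi$ and the result $y$. Her sequential rationality and Bayes' rule make this a continuation equilibrium. Its payoff is what the principal gets by offering $\varphi$ and then resuming his strategy, so it is at most $w_h$.

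Finally, take $\xi$ to be the law of the first public history. ∎

**Lemma B.1.** *Let $Q$ be a nonempty standard Borel space of states. Let $\mu_x\in\Delta(\Theta)$ and $\kappa_x(\cdot\mid\theta)\in\Delta(Q)$ be jointly Borel in $\theta$ and a standard Borel parameter $x$. There are jointly Borel kernels $\beta_x(d\nu\mid\theta)$ and $\gamma_x(dq\mid\nu)$, with $\nu\in\Delta(\Theta)$, such that*
$$\kappa_x(\cdot\mid\theta)=\int\gamma_x(\cdot\mid\nu)\,\beta_x(d\nu\mid\theta)\quad\text{for all $x$ and all $\theta$.} \tag{3}$$
*Suppose in addition that, under $\mu_x\otimes\kappa_x$, the conditional law of $\theta$ given $q$ is $\mu_q$. Then, under $\mu_x\otimes\beta_x\otimes\gamma_x$, the conditional law of $\theta$ given $\nu$ is $\nu$, and $\mu_q=\nu$ almost surely.*

*Proof.* Let $P_x$ be the law of $(\theta,q,\nu)$ when $(\theta,q)\sim\mu_x\otimes\kappa_x$ and $\nu=\mu_q$. By (F4), fix a Borel isomorphism $e:\{0,1\}^{\mathbb N}\times Q\to\Delta(\Theta)$.

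Construct $\iota(x)\in\{0,1\}^{\mathbb N}$ one digit at a time. At each step, choose the digit that minimizes the $P_x$-probability that the first coordinate of $e^{-1}(\nu)$ begins with the digits chosen so far. Choose $0$ at ties. The map $\iota$ is Borel, and the probability at least halves at each step. Hence $N_x=e(\{\iota(x)\}\times Q)$ satisfies $P_x(\nu\in N_x)=0$.

Let $\gamma_x$ be a Borel version of the conditional law of $q$ given $\nu$ under $P_x$. On the null set $N_x$, redefine it so that $\gamma_x(\cdot\mid e(\iota(x),q))$ is the point mass at $q$.

Let $\beta_x^0(\cdot\mid\theta)$ be the image of $\kappa_x(\cdot\mid\theta)$ under $q\mapsto\mu_q$. Put $\beta_x=\beta^0_x$ on the Borel set of pairs $(x,\theta)$ where $\beta^0_x$ satisfies (3). Elsewhere, let $\beta_x(\cdot\mid\theta)$ be the image of $\kappa_x(\cdot\mid\theta)$ under $q\mapsto e(\iota(x),q)$. Now (3) holds everywhere.

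Under the additional hypothesis, the $P_x$-law of $\theta$ given $q$ is $\nu$. So $\theta$ and $q$ are conditionally independent given $\nu$, and $\int\gamma_x\,d\beta_x^0(\cdot\mid\theta)$ is a version of the law of $q$ given $\theta$. It follows that $\beta_x=\beta_x^0$ for $\mu_x$-almost every $\theta$, and that $\mu_x\otimes\beta_x\otimes\gamma_x$ is $P_x$. Both conclusions hold under $P_x$. ∎

The *associated canonical mechanism* is $(\beta_x,\alpha_x)$, where $\alpha_x(\cdot\mid\nu)$ is the law of the last allocation in $a_q$ under $\gamma_x(\cdot\mid\nu)$.

**Proposition B.2.** *Every outcome of a plan is a canonical PBE outcome of a game of the kind described in Theorem 1.*

*Proof.* Apply Lemma B.1 to $(\mu_q,\kappa_q)$ in each period. By (3), the mechanism $(\beta_q,\alpha_q)$ is feasible at $a_q$.

**The assessment:** We recursively attach a state $q(h)$ to each public history. At $h$, the available offers are the feasible finite-input mechanisms and the offer $q=q(h)$, which runs $(\beta_q,\alpha_q)$. The principal makes this last offer, and every type accepts it and reports truthfully. She answers any other offer $\varphi$ with $r_{q,\varphi}$. When $\Theta$ is finite, $(\beta_q,\alpha_q)$ is already a finite-input mechanism. We then add no offer, and "any other offer" means any different mechanism.

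The first state is drawn from $\xi$. Later states are drawn as follows.

- After the prescribed offer and a result $(\nu,b)$, use the conditional law of $q'$ under $\gamma_q(\cdot\mid\nu)$ given that its last allocation is $b$. If this law is not concentrated on states of the plan with history $(a_q,b)$, use the default lottery.
- After rejection of the prescribed offer, use $\rho_q$.
- After another offer $\varphi$ and a result $y$, use $\zeta_{q,\varphi}(\cdot\mid y)$.

Each draw is made with the next $\omega$, using (F2). Thus $q(h)$ is Borel, and its allocation history is always that of $h$. By (3), the default in the first case is used with probability zero after every report. Hence a report $\theta'$ leads to the lottery $\kappa_q(\cdot\mid\theta')$ over next states.

**Beliefs:** Let the principal's belief about the type be $\mu_{q(h)}$. The draw $\omega'$ is independent of $(\theta,y)$, and $q'$ is a function of $(y,\omega')$. The laws of $\theta$ given $h'$, given $y$, and given $(y,q')$ therefore coincide.

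After the prescribed offer, this law is $\nu=\mu_{q'}$ almost surely, by (P1) and Lemma B.1. After another offer it is $\mu_{q'}$, by (P4). Complete $\hat\mu(h')$ recursively with a Borel version of the law of past inputs given $(\theta,h')$. Bayes' rule then holds after every offer.

**The agent:** Fix a type and a history, and let the principal follow his strategy. By (P2) and (P3), $v_{q_t}(\theta)$ is a supermartingale under any strategy of hers, and a martingale under the prescribed one. By (1), it is within $\epsilon_t$ of her realized payoff. Her maximal payoff at $h$ is therefore $v_{q(h)}(\theta)$, and the prescribed strategy attains it. After another offer, option $m$ followed by optimal play yields $u_m(\theta)$. So $r_{q,\varphi}$ is optimal.

**The principal:** Fix a history and any strategy of his. By induction, the law of $\theta$ given each later public history is almost surely $\mu_{q_t}$. By (P1) and (P4), $w_{q_t}$ is a supermartingale, and it is a martingale under the prescribed strategy.

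Let $W_t$ be his payoff when the allocations from period $t$ onward are replaced by $a^*$. Then $|W-W_t|\le\epsilon_t$ and $|w_{q_t}-\mathbb E[W_t\mid h^t]|\le\epsilon_t$. Letting $t\to\infty$ shows that he can obtain at most $w_{q(h)}$, and that the prescribed strategy attains this.

**The outcome:** Iterating (P1) gives $\eta[\xi]=\mathbb E\,\eta_{q_t}$. Its marginal on the type and the first $t-1$ allocations is $\mathbb E[\mu_{q_t}\otimes\delta_{a_{q_t}}]$. This is also the law of these variables under the assessment. Since $t$ is arbitrary, the outcome is $\eta[\xi]$. ∎

## C Proof of Theorem 2

### C.1 Continuation equilibria

Fix $k$ and let $\mathbb L=\{L\in\mathbb R_+^{k+1}:\sum_mL_m=k+1\}$. For a mechanism $\varphi$ with $k$ inputs, let $\bar\varphi$ be the average of $\varphi_0,\dots,\varphi_k$. Put $L_m(y)=(d\varphi_m/d\bar\varphi)(y)$. By (F1), $L(y)$ can be taken to lie in $\mathbb L$ and to be jointly Borel in $(\varphi,y)$. Let $\pi_\varphi$ be the joint law of $L(y)$ and the allocation under $\bar\varphi$.

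Let $E\subseteq Z_{t+1}$ be full. A *reduced equilibrium* at $(a,\mu,\pi)$ is a pair $(\sigma,\Lambda)$. Here $\sigma=(\sigma_0,\dots,\sigma_k)$ are nonnegative measures on $\Theta$ that sum to $\mu$. The measure $\Lambda\in\Delta(\mathbb L\times E(a))$ gives $L$ and the last allocation of $z'$ the joint law $\pi$. With
$$f_\sigma(L)=\sum_mL_m\sigma_m(\Theta),\qquad u_m=\int L_mv_{z'}\,d\Lambda,$$
we require
$$\sum_m\sigma_m(u_m)=\mu\big(\max_mu_m\big), \tag{4}$$
$$\sum_mL_m\sigma_m=f_\sigma(L)\,\mu_{z'}\quad\Lambda\text{-almost surely.} \tag{5}$$
Its payoff is $\int f_\sigma(L)\,w_{z'}\,d\Lambda$.

**Lemma C.1.** *Let $E$ be full.*

*(a) The tuples $(a,\mu,\pi,\sigma,\Lambda)$ that describe reduced equilibria form a compact set, on which the payoff is continuous.*

*(b) The continuation equilibria of $\varphi$ at $(a,\mu)$ with states in $E$ have the same payoffs as the reduced equilibria at $(a,\mu,\pi_\varphi)$. A continuation equilibrium can be recovered as a Borel function of $(a,\varphi,\sigma,\Lambda)$.*

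*(c) If $\varphi$ is feasible at $a$, a reduced equilibrium at $(a,\mu,\pi_\varphi)$ exists for every $\mu$.*

*Proof.* (a) All variables range over compact spaces. Condition (5) is equivalent to
$$\int\Big|\sum_mL_m\sigma_m(g)-f_\sigma(L)\,\mu_{z'}(g)\Big|\,d\Lambda=0$$
for all $g$ in a countable dense subset of $C(\Theta)$. This integral is jointly continuous in $(\sigma,\Lambda)$.

The functions $u_m$ are equicontinuous and depend on $\Lambda$ continuously at each $\theta$. They therefore depend on $\Lambda$ continuously in the uniform norm, so (4) is closed. The conditions on marginals and histories are also closed, and the payoff is continuous.

(b) Given $(r,\zeta)$, put $\sigma_m(d\theta)=r(m\mid\theta)\mu(d\theta)$. Let $\Lambda$ be the law of $(L(y),z')$ under $\bar\varphi\otimes\zeta$. The two definitions of $u_m$ agree, so optimality gives (4). The joint law of $(\theta,y,z')$ is
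$$\sum_m\sigma_m(d\theta)\,L_m(y)\,\bar\varphi(dy)\,\zeta(dz'\mid y).$$
Hence item 3 of Definition 2 is equivalent to (5), and the two payoffs agree.

Conversely, given $(\sigma,\Lambda)$, let $\zeta(\cdot\mid y)$ be the conditional law of $z'$ under $\Lambda$ given $(L(y),b)$, where $b$ is the allocation in $y$. On the $\bar\varphi$-null set where this violates item 1, substitute a state of $E$ with history $(a,b)$, chosen by (F3). Then $(L(y),z')$ has law $\Lambda$ under $\bar\varphi\otimes\zeta$.

Put $r(m\mid\cdot)=d\sigma_m/d\mu$. By (4), almost every type uses only optimal options. Assign every other type her first optimal option. All these choices are Borel by (F1) and (F3).

(c) Given $\Lambda$, the $\sigma$ that satisfy (4) form a nonempty convex set. Given $\sigma$, the $\Lambda$ that have marginal $\pi_\varphi$ and satisfy (5) form a convex set.

The latter set is nonempty. Because $E$ is full, each $L$ and each feasible $b$ admit a state with history $(a,b)$ that satisfies the equality in (5). When $f_\sigma(L)=0$, any belief will do. Select such a state by (F3), and push $\pi_\varphi$ forward.

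Both correspondences have closed graphs, by the argument for (a). A closed-graph correspondence with nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point (Glicksberg, 1952). A fixed point of their product is a reduced equilibrium. ∎

### C.2 The recursion

**Lemma C.2.** *If $E$ is full, so is $\mathcal T_t(E)$. The sets $E_t$ in (2) are full and satisfy $E_t\subseteq\mathcal T_t(E_{t+1})$.*

*Proof.* **Compactness:** Let $I$ be the set of states that satisfy (BP), (IC), (PK) and (PC). These constraints are closed jointly in the state and the witnesses $\tau$, $\lambda$ and $\rho$, where (PK) is considered for each $\theta$ separately. The witnesses lie in the compact set $\Delta(E)$. So $I$ is compact.

For (SR), let $z_n\to z$, where each $z_n$ satisfies (SR). Denote the histories by $a_n\to a$, and fix $\varphi$ feasible at $a$. Let $\psi_n(b)$ be a Borel choice of a point of $\mathcal A_t(a_n)$ nearest to $b$. Then $\psi_n(a^*)=a^*$, and lower hemicontinuity gives $\psi_n(b)\to b$ on $\mathcal A_t(a)$.

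Let $\varphi^n$ draw $(s,b)$ as $\varphi$ does, allocate $\psi_n(b)$, and output the image of $(s,b)$ under a fixed Borel injection into $\Delta(\Theta)$. This mechanism is feasible at $a_n$ and has the same likelihood ratios as $\varphi$. So $\pi_{\varphi^n}\to\pi_\varphi$.

By Lemma C.1(b), there are reduced equilibria at $(a_n,\mu_{z_n},\pi_{\varphi^n})$ with payoffs at most $w_{z_n}$. Lemma C.1(a) gives a limit point with payoff at most $w_z$. Thus $z$ satisfies (SR).

**Nonemptiness:** Fix $(a,\mu)$. Take any reduced equilibrium of any finite-input mechanism feasible at $a$. Let $\tau$ and $\lambda_m$ be the $z'$-marginals of $f_\sigma\Lambda$ and $L_m\Lambda$. These are probability measures, because $\int L_m\,d\Lambda=1$. Put $\eta=\eta[\tau]$ and $v=\max_mu_m$. We claim that $(a,\eta,v)\in I$.

By (5), the marginal of $\eta$ on $\Theta$ is $\sum_m\sigma_m=\mu$. By (1), (5) and (4),
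$$\int U\,d\eta=\int f_\sigma(L)\,\mu_{z'}(v_{z'})\,d\Lambda=\sum_m\sigma_m(u_m)=\mu(v).$$
The bounds in (1) and the modulus $D$ pass to averages and maxima. So $(a,\eta,v)\in Z_t$.

For continuous $g\ge0$, (5) gives $\int\mu_{z'}(g)\,d\tau=\mu(g)$ and
$$\int\mu_{z'}(g)\,v_{z'}\,d\tau=\sum_m\sigma_m(g)\,u_m\le\mu(g)\,v.$$
This is (IC). Since $v[\lambda_m]=u_m$, the lotteries $\lambda_m$ witness (PK), and $\lambda_0$ witnesses (PC). This proves the claim. The principal's payoff at this state is the payoff of the reduced equilibrium.

By Lemma C.1(c), $I$ therefore contains states with history $a$ and belief $\mu$. Choose one that maximizes $w$ among them. By Lemma C.1(b)–(c) and the claim, every feasible finite-input mechanism has a continuation equilibrium with a payoff no higher. The chosen state thus satisfies (SR), and $\mathcal T_t(E)$ is full.

**The limit:** The operator is monotone, so the full sets $E_t^n$ decrease in $n$. By compactness, their intersection is full.

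Let $z\in E_t$. For each $n$, every constraint at $z$ has a witness concentrated on $E^n_{t+1}$. For (SR), take this witness to be a reduced equilibrium. Pass to a convergent subsequence separately for $\tau$, for $\rho$, for each $\theta$ in (PK), and for each $\varphi$ in (SR). The limits satisfy the same closed conditions. They are concentrated on each closed set $E_{t+1}^n$, and hence on $E_{t+1}$. ∎

**Lemma C.3.** *Every PBE outcome of every game equals $\eta[\xi]$ for a lottery $\xi$ on $\{z\in E_1:\mu_z=\mu_1\}$.*

*Proof.* Take the plan constructed in Proposition B.1. Each type can copy another type's entire continuation strategy, so $|v_h(\theta)-v_h(\theta')|\le D(\theta,\theta')$. Thus $z(h)=(a_h,\eta_h,v_h)$ lies in $Z_t$. The map $z(\cdot)$ is Borel, because point evaluations generate the Borel sets of $C(\Theta)$.

Suppose that $z(h')\in E^n_{t+1}$ for every period-$(t+1)$ history $h'$. Push the lotteries of the plan forward by $z(\cdot)$. Then (P1), (P2), (P3) and (P4) give (BP), (PK), (PC) and (SR), respectively. Also, (P1) and (P2) give
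$$\int\mu_{h'}(g)\,v_{h'}(\theta)\,\tau_h(dh')=\int g(\theta')\,v[\kappa_h(\cdot\mid\theta')](\theta)\,\mu_h(d\theta')\le\mu_h(g)\,v_h(\theta),$$
which is (IC). So $z(h)\in E_t^{n+1}$.

By induction on $n$, we have $z(h)\in E_t$ for all $t$ and $h$. Let $\xi$ be the law of $z(h)$ in period 1. ∎

### C.3 Codes and the sealed offer

A period-$t$ *code* is a pair $x=(\tau,K)$, where $\tau\in\Delta(Z_{t+1})$ and $K$ is a nonempty compact subset of $\Delta(Z_{t+1})$. It is *admissible at $a$* if every member of $K$ is concentrated on states that follow $a$.

Under the law $\tau(dz')\mu_{z'}(d\theta)$, let $\mu_x$ be the marginal of $\theta$. Let $\kappa^0_x(\cdot\mid\theta)$ be a Borel version of the law of $z'$ given $\theta$. Put $\kappa_x(\cdot\mid\theta)=\kappa_x^0(\cdot\mid\theta)$ if this lottery belongs to $K$ and maximizes $v[\lambda](\theta)$ over $\lambda\in K$. Otherwise, let $\kappa_x(\cdot\mid\theta)$ be a maximizer chosen as a Borel function of $(K,\theta)$. Such a choice exists by (F3), because the maximizers have a closed graph.

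The mechanism coded by $x$ is the canonical mechanism that Lemma B.1 associates with $(\mu_x,\kappa_x)$. By (3), it is feasible wherever $x$ is admissible. This completes the definition of $G^*$.

**Lemma C.4.** *There is a plan with $Q_t=E_t$ and $\kappa_z=\kappa_{x(z)}$, where $x(z)$ is a code that is Borel in $z$, is admissible at $a_z$, and satisfies $\mu_{x(z)}=\mu_z$.*

*Proof.* By Lemma C.2 and (F3), choose Borel witnesses $\tau_z$ for (BP) and (IC), and $\rho_z$ for (PC). This gives (P3). Put
$$K_z=\{\lambda\in\Delta(E_{t+1}(a_z)):v[\lambda]\le v_z\},\qquad x(z)=(\tau_z,K_z).$$
The sets $K_z$ are nonempty and have a closed graph, so $x(\cdot)$ is Borel. By (BP), $\mu_{x(z)}=\mu_z$.

Each $\kappa_z(\cdot\mid\theta)$ belongs to $K_z$ and maximizes $v[\lambda](\theta)$ there. By (PK), the maximum is $v_z(\theta)$. This proves (P2).

For (P1), it suffices to show that $\kappa_z$ agrees $\mu_z$-almost everywhere with $\kappa^0=\kappa^0_{x(z)}$. Constraint (IC) reads
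$$\int g(\theta')\,\big(v[\kappa^0(\cdot\mid\theta')](\theta)-v_z(\theta)\big)\,\mu_z(d\theta')\le0\quad\text{for all continuous }g\ge0.$$
For each $\theta$, the difference inside the integral is therefore nonpositive for almost every $\theta'$. Apply this to a countable dense set of $\theta$, and use continuity in $\theta$. Since $\tau_z$ is concentrated on $E_{t+1}(a_z)$, we obtain $\kappa^0(\cdot\mid\theta')\in K_z$ for almost every $\theta'$.

Moreover, (1) and (BP) give
$$\int v[\kappa^0(\cdot\mid\theta)](\theta)\,\mu_z(d\theta)=\int\mu_{z'}(v_{z'})\,\tau_z(dz')=\int U\,d\eta_z=\mu_z(v_z).$$
The first integrand is at most $v_z(\theta)$ almost everywhere, so it equals $v_z(\theta)$ almost everywhere. Hence $\kappa^0(\cdot\mid\theta)$ is a maximizer for almost every $\theta$, as required.

For (P4), fix $k$. Consider the tuples $(z,\pi,\sigma,\Lambda)$ such that $z\in E_t$ and $(\sigma,\Lambda)$ is a reduced equilibrium at $(a_z,\mu_z,\pi)$, with states in $E_{t+1}$ and payoff at most $w_z$. They form a compact set. By (SR), its projection contains $(z,\pi_\varphi)$ for every feasible $\varphi$. Apply (F3) and then Lemma C.1(b). ∎

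**Completing the proof:** Let $\xi$ be any lottery on $\{z\in E_1:\mu_z=\mu_1\}$. Run the plan of Lemma C.4 as in Proposition B.2, using the kernels $\beta_{x(z)}$ and $\gamma_{x(z)}$, with the following changes.

At state $z$, the principal makes the sealed offer and enters $x(z)$. The agent names $x(z)$ and reports truthfully. She chooses bit $0$ with the probability with which her type rejects the null mechanism in (P4), and bit $1$ otherwise. The new cases are treated as follows.

- If he enters $x(z)$ and she rejects or names another code, the next state is drawn from $\rho_z$.
- If he enters another code and the output is a bit, the next state is drawn as after rejection (bit $0$) or acceptance (bit $1$) of the null mechanism.
- Every case not yet specified receives the default lottery.

The agent expects the entry $x(z)$. Her bit is therefore irrelevant to her, and naming another code is equivalent to rejecting. For the principal, entering another code produces the same joint law of type and next state as posting the null mechanism, and the bit conveys the same information as her participation decision would. So Bayes' rule holds after this deviation, and by (P4) it yields at most $w_z$.

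All other steps of Proposition B.2 are unchanged. Hence $\eta[\xi]\in\mathcal O^C(\mu_1)$.

Together with Lemma C.3, this gives
$$\bigcup_G\mathcal O(G,\mu_1)\subseteq\{\eta[\xi]\}\subseteq\mathcal O^C(\mu_1)\subseteq\mathcal O(G^*,\mu_1)\subseteq\bigcup_G\mathcal O(G,\mu_1),$$
where $\xi$ ranges over the lotteries above. By Lemma C.2, $\{z\in E_1:\mu_z=\mu_1\}$ is nonempty and compact. The laws $\eta[\xi]$ therefore form the closed convex hull in the theorem, which is nonempty and compact.

Finally, suppose that $\mu^n\to\mu_1$ and that $\xi_n$ is concentrated on states in $E_1$ with belief $\mu^n$. A subsequence of $\xi_n$ converges to a lottery on states in $E_1$ with belief $\mu_1$. Since $\xi\mapsto\eta[\xi]$ is continuous, the graph is closed. ∎

## D Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* At a history with allocations $a$, consider the following mechanism. Its output is constant. Input $n\ge1$ gives $b$ with probability $1-1/n$ and $a^*$ otherwise. Any further inputs duplicate input $1$.

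Fix a type. Let $u$, $u'$ and $u''$ be her best continuation values after $b$, after $a^*$ with participation, and after rejection. They do not depend on her input, and by hypothesis $u>\max\{u',u''\}$. Input $n$ is worth $u-(u-u')/n$. The supremum $u$ is not attained, so she has no optimal strategy and no PBE exists.

In Theorem 2 of DS, an outcome is PBE-feasible only if each deviation admits optimal behavior by the agent, followed by PBE-feasible continuations. The mechanism above admits no optimal behavior for any type. So the set at $a$ is empty for every belief. Deviations to the constant mechanisms that generate $a$ carry this emptiness back to period 1. ∎

*Proof of Theorem 3(a).* Take a PBE of the private version. Keep both strategies and the principal's beliefs, and show the outputs to the agent. The principal's information and incentives are unchanged.

In the last period, the agent's payoff from each option depends only on her type, the past allocation and the posted mechanism. Her choice thus remains optimal whatever output she has seen. In period 1, it then suffices to check one-shot deviations. These have the same payoffs in the two games. ∎

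*Proof of Theorem 3(b).* Let $\Theta=A=\{0,1\}$ and $a^*=0$, and let type $1$ have prior probability $p$. Both allocations are feasible in periods 1–3, and later periods are irrelevant. Put $\ell=p/6$ and
$$U=a_1+a_2(a_3-\ell),\qquad W=a_2\big(1+a_3(2\theta-1)\big).$$

**Public outputs:** Fix a PBE of any game and a period-2 history at which type $1$ has probability $\mu$. From that history, let $x_\theta$ be type $\theta$'s probability of $a_2=1$, and let $y_\theta$ be her probability of $a_2=a_3=1$.

The two types have the same preferences and can always reject. Hence
$$y_1-\ell x_1=y_0-\ell x_0=:u\ge0.$$
The principal can post the null mechanism in period 3, so $\mu y_1\ge(1-\mu)y_0$. If $\mu\le1/2$, substitution gives
$$\ell\big(\mu x_1-(1-\mu)x_0\big)\ge(1-2\mu)u\ge0.$$
The probability of $a_2=1$ is therefore at most $2\mu$. This bound is trivial if $\mu>1/2$. Averaging over histories gives $\Pr(a_2=1)\le2p$. Since $W\le a_2+\theta$, the principal obtains at most $3p$.

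**Private outputs:** Let $\varphi^*$ draw an output $s\in\{0,1\}$ and the allocation $a_1$ independently given the report, with the following probabilities.

| Report | $\Pr(s=1)$ | $\Pr(a_1=1)$ |
|---|---|---|
| $1$ | $1/2$ | $1/4$ |
| $0$ | $\ell$ | $3/4-\ell$ |

Under truthtelling, the likelihood ratio of either value of $a_1$ lies in $[1/3,3]$. After $s=1$, the posterior odds of type $1$ are at least
$$\frac p{1-p}\cdot\frac1{2\ell}\cdot\frac13=\frac1{1-p}>1.$$
After $s=0$, they are at most
$$\frac p{1-p}\cdot\frac1{2(1-\ell)}\cdot3<1.$$

Call a history *regular* if $\varphi^*$ was offered and accepted in period 1. Consider these strategies.

- *Period 1.* The principal offers $\varphi^*$, and the agent accepts and reports truthfully. After any other offer, both types choose the first option that maximizes $\Pr(a_1=1)$.
- *Period 2.* At regular histories he offers the constant mechanism $1$, whatever $s$ is, and she accepts. At other histories he offers the null mechanism. She rejects in every case other than the expected offer at a regular history.
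- *Period 3.* He offers the constant mechanism $1$ if his belief exceeds $1/2$, and the null mechanism otherwise. After any offer, both types choose the first option that maximizes $\Pr(a_3=1)$.

After period 1, his belief about the type is the posterior above at regular histories, and the prior at other histories. An output that $\varphi^*$ cannot produce is treated as $s=0$. His belief does not change later. This obeys Bayes' rule, since her later behavior is independent of her type.

After an unexpected period-2 offer at a regular history, she believes that $s=0$. This output has positive probability under either report. Her other beliefs follow Bayes' rule where it applies, and are irrelevant where it does not.

Period-3 play is optimal for both players. In period 2, accepting the expected offer gains her $1/2-\ell$ after report $1$ and $0$ after report $0$. In every other case she expects $a_3=0$, so rejection is optimal. In period 1, either report in $\varphi^*$ gives her $3/4-\ell$, while rejection gives $0$. After any other first-period offer, only $a_1$ matters to her.

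The principal obtains at least $1$ on the path, after either output. Any deviation in period 1 or 2 leads to $a_2=0$ and a payoff of $0$. At period-2 histories that are not regular, every offer gives him $0$. The assessment is therefore a PBE in which he obtains at least $1$. ∎
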